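# APPROXIMATION AND NON-OSCILLATION IN TAME OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that the iterates $x_{\nu+1}=\nabla\psi_\nu(x_\nu)$ do not oscillate when the $\psi_\nu$ form a tame family (for instance a semialgebraic one) of uniformly strongly convex functions with uniformly Lipschitz gradients. Every tame function of the iterates is then eventually monotone, and every tame approximation built from them e-converges. This applies to convergent short-step gradient descent on analytic functions. It also gives convergence of both primal points and multipliers in certain penalty, barrier and under-relaxed multiplier methods, without uniqueness or second-order assumptions.

## 1. INTRODUCTION

In 1980 Attouch and Wets [1] derived the convergence theorems for barrier and penalty methods from e-convergence, and proposed e/h-convergence for methods that also produce multipliers. Two difficulties remain in that program. Its conclusions concern cluster points only. Moreover, when the approximating functions depend on earlier iterates, as in the method of multipliers, nothing guarantees that they converge.

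For analytic data, the inequality of Łojasiewicz [2], [3] gives convergence of descent methods [4], [5]. It does not control discontinuous or rescaled functions of the iterates, such as the set of violated constraints or a multiplier estimate. With a changing objective and data that are merely smooth, even the iterates can fail to converge [6].

For gradient *flows* more is known. Secants converge [7], [8], and two recent preprints [9], [10] prove that trajectories do not oscillate. As far as we know, there is no such theorem for algorithms. It does not follow from the theorem for flows by a discretization estimate, since a step may be much longer than the distance to the set being tested.

Our purpose is to prove the discrete theorem. Call a set or function *tame* if it is definable in the real field with restricted analytic functions and real powers [11]. Semialgebraic functions are tame, and so are analytic functions restricted to compact balls. A sequence is *non-oscillating* if every tame set contains either all but finitely many of its terms or only finitely many. To allow polynomial and geometric schedules of parameters, put $t_\nu=(\nu,e^\nu)$.

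**Theorem.** *Let $\psi$ be a tame function on $R^2\times R^n$. Suppose that the functions $\psi_\nu=\psi(t_\nu,\cdot)$ are convex and have Lipschitz gradients, with a constant independent of $\nu$. Let*

$$x_{\nu+1}=\nabla\psi_\nu(x_\nu). \tag{1.1}$$

*(a) There is a non-oscillating sequence $(t_\nu,\tilde x_\nu)$ such that $x_\nu-\tilde x_\nu=O(e^{-N\nu})$ for every $N$.*

*(b) If the $\psi_\nu$ are strongly convex with a modulus independent of $\nu$, then $(t_\nu,x_\nu)$ itself is non-oscillating.*

A gradient step on a possibly nonconvex $f_\nu$ corresponds to $\psi_\nu=\frac12|x|^2-\lambda_\nu f_\nu$. A proximal step on a convex function also has the form (1.1).

Section 2 shows that non-oscillation is exactly the condition under which all tame approximations indexed by the iterates e-converge. Section 3 prepares two estimates for tame functions. Section 4 proves a finite length result for an ascent process whose parameter is influenced by the process itself. Section 5 puts (1.1) in that form, and section 6 completes the proof. Sections 7 and 8 treat algorithms.

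The reduction to a graph of bounded slope over a non-oscillating base, with distances measured to the boundaries of tame sets, is an idea found in [9]. No result of [9] or [10] is used. Section 4 borrows the curve of smallest gradients from [3], and (3.2) below is a several-parameter relative of the length estimate in [12]. We make no claim for projected gradient methods or the logarithmic barrier, and for unrelaxed proximal steps we obtain only (a) in general.

## 2. NON-OSCILLATION AND e-CONVERGENCE

Along a non-oscillating sequence every tame function has an eventually constant sign and a limit in $[-\infty,+\infty]$, because its level sets are tame.

**(2.1)** *A sequence $\xi_\nu$ is non-oscillating if and only if the functions $f(\xi_\nu,\cdot)$ e-converge for every tame extended real-valued $f$. In that case the bivariate functions $H_\nu=H(\xi_\nu,\cdot,\cdot)$ e/h-converge, in the sense of [1, (6.1), (6.2)], for every tame $H$.*

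For sufficiency, let $f$ be the characteristic function of a tame set of values of $\xi$. For necessity, note that $\inf_V f(\xi_\nu,\cdot)$ has a limit for every ball $V$. The lower and upper e-limits at $x$ both equal the supremum of these limits over balls centered at $x$.

For the last assertion let $V,W$ range over balls centered at $x,y$, and set

$$\bar H(x,y)=\inf_W\sup_V\lim_\nu\ \inf_{x'\in V}\sup_{y'\in W}H_\nu(x',y').$$

If $x_\nu\to x$, then $\liminf\sup_W H_\nu(x_\nu,\cdot)\ge\bar H(x,y)$ for every $W$. If $y_\nu\to y$, then $\limsup\inf_V H_\nu(\cdot,y_\nu)\le\bar H(x,y)$ for every $V$, by two uses of $\sup\inf\le\inf\sup$. Diagonal choices give the sequences required in [1]. The same argument applies to subsequences.

Since $(t_{\nu+1},x_{\nu+1})$ is a tame function of $(t_\nu,x_\nu)$, the increments of a tame function of the iterates also have eventually constant sign. Hence:

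**(2.2)** *In case (b), $h(t_\nu,x_\nu,\dots,x_{\nu+m})$ is eventually monotone for every tame $h$.*

In particular, a bounded sequence of iterates has finite length.

## 3. TAME FUNCTIONS ALONG A TYPE

We use freely cell decomposition, tame selection, generic differentiability, and the uniform bound on the lengths of a bounded tame family of curves [13]. We need two further results.

*Preparation* [14]. For a tame $h(u,s)$ with $s\in R$, the domain is a finite union of tame sets on each of which
$$h=a(u)\,|s-\theta(u)|^l\,\omega(u,s),\qquad s\ne\theta(u),\quad |\omega-1|<\tfrac12,$$
with $a,\theta$ tame and $l$ real.

*Decomposition* [15]. A bounded tame set is a finite union of tame sets in each of which any two points are joined by a path of length at most a constant times their distance. A tame family of sets is a finite union of tame families which, after permuting coordinates, consist of graphs over open sets of $C^1$ maps with uniformly bounded derivatives.

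A *type* $q$ on $R^p$ is an ultrafilter of tame sets. A non-oscillating sequence determines one. "Near $q$" means on some member of $q$, and $b\to q$ denotes the limit along this filter. The type is *open* if all its members have interior points. Every tame function is then $C^1$ on an open member.

The symbols $O,o,\asymp$ refer to $b\to q$ and are uniform in auxiliary variables. The expression $O(u)+o(v)$ means a bound $C_\varepsilon u+\varepsilon v$ near $q$, for each $\varepsilon>0$. To prove such an estimate between tame quantities, it suffices to prove it when the auxiliary variables are arbitrary tame functions of $b$, since one can select nearly worst values.

Let $q$ be open and let $y$ be a group of coordinates of $b$. Write $d_U(b)\in[0,\infty]$ for the radius of the largest open ball about $b$, in the $y$-directions, that lies in $U$.

**(3.1)** *For every tame $h$ there are $U\in q$ and $C$ such that $|\nabla_yh|\le C|h|/d_U$ on $U$. Consequently, a displacement of $y$ that is $o(d_U)$ for all $U\in q$ preserves convergence to $q$ and multiplies $h$ by $1+o(1)$.*

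Choose $U$ open so that $h$ is $C^1$ and both $h$ and $\partial h/\partial y_i$ are prepared in $y_i$, for each $i$. On a segment from $b$ in that direction, of length at most $d_U/2$, both functions keep their signs and vary by bounded factors. The mean value theorem gives the inequality. Integrating it gives the consequence.

From now on $\Gamma$ denotes a bounded tame vector function of $b$. To *enlarge* $\Gamma$ is to append components.

**(3.2)** *Let $u(b,Z)$ be tame, bounded, and uniformly Lipschitz in $Z$ on a ball $B$. There is a $\Gamma$ such that, for $b,b'$ near $q$,*
$$\sup_{Z\in B}|u(b,Z)-u(b',Z)|\le|\Gamma(b)-\Gamma(b')|.$$

Let $\Omega$ be the open set where $u$ is $C^1$. For $b$ in an open $U\in q$ the slice $\Omega_b$ is dense in $B$. Together with the Lipschitz bound, this makes $u$ continuous on $U\times B$.

The set $\mathcal C_b=\{\nabla_bu(b,Z):Z\in\Omega_b\}$ is bounded for each $b$ near $q$. Otherwise, on some fixed segment in a coordinate direction $i$, we could select $Z_M(b)$, tamely in $(M,b)$, with $|\partial_iu(b,Z_M)|\ge M$. By the chain rule, this contradicts the uniform bounds on the variations of $Z_M$ and $u(b,Z_M)$.

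Select points $Z_i(b)\in\Omega_b$ whose gradients form a basis of the span of $\mathcal C_b$ with at least half the largest possible volume. By Cramer's rule, every element of $\mathcal C_b$ has coefficients of modulus at most 2 in this basis. Let $\Gamma$ consist of $b/\sqrt{1+|b|^2}$, the $Z_i(b)$, and the $u(b,Z_i(b))$. After shrinking $U$, it is a $C^1$ embedding, and
$$|\nabla_bu(b,Z)\cdot v|\le C\,|D\Gamma(b)v|\quad\text{on }\Omega.$$
Integration along generic segments, and continuity, show that each $u(\Gamma^{-1}(\cdot),Z)$ is locally $2C$-Lipschitz on $\Gamma(U)$. Decompose $\Gamma(U)$ as above, keep a piece whose preimage is in $q$, and multiply $\Gamma$ by a constant. This proves (3.2).

Applied to distance functions, (3.2) bounds the Hausdorff distance between members of a bounded tame family of nonempty sets. We then say that $\Gamma$ *controls* the family.

## 4. ASCENT WITH A MOVING PARAMETER

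Fix an open type $q$, a closed ball $B$, and a tame set of quadruples
$$\omega=(b,Z_\omega,b'_\omega,Z'_\omega),\qquad Z_\omega,Z'_\omega\in B,$$
called *steps over $b$*. A *chain* is an infinite sequence of steps, each beginning at the pair $(b',Z')$ where the preceding one ends. A *section* is a tame choice of a step over each $b$ near $q$. For a fixed $\Gamma_0$, write
$$g_\omega=|Z'_\omega-Z_\omega|,\qquad \Delta_\omega\Gamma=\Gamma(b'_\omega)-\Gamma(b),\qquad s_\omega=g_\omega+|\Delta_\omega\Gamma_0|.$$
Assume that $|\Delta_\omega\Gamma_0|$ is bounded below by a positive function of $b$, and that

$$b'_\omega\to q,\qquad h(b'_\omega)\asymp h(b)\quad\text{for every tame }h>0. \tag{4.1}$$

Assume that each step $\xi$ has a potential $E_\xi$ on $B$, tame in $(\xi,Z)$, with $E_\xi(Z_\xi)=0$ and with uniformly bounded and uniformly Lipschitz gradient. For steps $\xi,\omega,\eta$ over the same $b$, put
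$$D=D(\xi,\omega)=|E_\xi(Z_\omega)|+s_\xi+s_\omega$$
and assume

$$|\nabla E_\xi(Z_\omega)|=O(s_\xi+s_\omega)+o(D), \tag{4.2}$$

$$E_\xi(Z'_\omega)-E_\xi(Z_\omega)\ge\tfrac12g_\omega^2-O(D|\Delta_\omega\Gamma_0|)-o(D^2), \tag{4.3}$$

$$\Delta_\omega\Gamma=\Delta_\xi\Gamma+o(D)\quad\text{for every }\Gamma, \tag{4.4}$$

$$E_\omega(Z_\eta)=E_\xi(Z_\eta)-E_\xi(Z_\omega)+o(D). \tag{4.5}$$

**(4.6)** *There are $U\in q$ and finitely many sections $\xi_i$ such that every chain $\omega_\nu$, over points $b_\nu\in U$, satisfies $\sum_\nu D(\xi_i(b_\nu),\omega_\nu)<\infty$ for some $i$.*

We may suppose that steps exist near $q$. By (4.5), $D$ is symmetric and obeys the triangle inequality, both up to constant factors. We drop the subscript $\omega$ when convenient.

*Choice of the sections.* Decompose the set of all $(b,s_\omega,\omega)$ into cells. In each cell whose projection belongs to $q$, select $\xi_i(b)$ with $s$ at most twice its infimum over $b$ in that cell.

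Any $\omega$ in the cell is joined to $\xi_i(b)$ by a path of steps over $b$ on which $s\le2s_\omega$. These paths can be taken in a tame family, so their $Z$-components have bounded length. If $m$ is the maximum of $|E_{\xi_i}|$ along the path, (4.2) gives $m=O(s_\omega)+o(m)$. Writing $D_i=D(\xi_i,\omega)$, we obtain

$$\min_iD_i=O(s_\omega). \tag{4.7}$$

*A comparison inequality.* For a section $\xi$ write $E(b,Z)=E_{\xi(b)}(Z)$ and $e_\Gamma(b)=|\Delta_\xi\Gamma|$. Take $\Gamma$ to contain $\Gamma_0$ and to satisfy (3.2) for $E$ and $\nabla E$. By (4.2)–(4.4), whenever $Y\in B$ and $|Y-Z|\le|\Delta\Gamma|$,

$$E(b',Z')-E(b',Y)\ge\tfrac12g^2-O(e_\Gamma D+e_\Gamma^2)-o(D^2). \tag{4.8}$$

The same holds for every enlargement of $\Gamma$. All the $\Gamma$ below are such enlargements.

*One section suffices for each chain.* We claim that there are $U,C,\Gamma_1$ such that every chain over $U$ satisfies, for some $i$ and from some index on,

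$$D_i\le C\,(g+|\Delta_{\xi_i}\Gamma_1|). \tag{4.9}$$

It is enough to show that, for each pair $i,j$, one of the inequalities

$$D_i\le C(D_j+|\Delta\Gamma_1|),\qquad D_j\le C(D_i+|\Delta\Gamma_1|) \tag{4.10}$$

holds on a tail of the chain. Indeed, a finite tournament has a vertex from which all others can be reached. Composing the inequalities from that vertex, and using (4.7) and (4.4), gives (4.9).

Put $\xi=\xi_i$, $\eta=\xi_j$ and $e=D(\xi,\eta)$. If $e=O(s_\xi)$ or $e=O(s_\eta)$, then (4.10) follows from the triangle inequality. If $e=O(e_\Gamma)$ for some $\Gamma$, then $e=O(|\Delta\Gamma|)+o(D_i)$, and it follows again.

In the remaining case $s_\xi$, $s_\eta$ and every $e_\Gamma$ are $o(e)$, so $|E_\xi(Z_\eta)|\sim e$. Choose $\vartheta\in\,]0,1[$ different from the limits of all the ratios $E_\xi(Z_{\xi_l})/E_\xi(Z_\eta)$, and set $\ell(b)=\vartheta E_\xi(Z_\eta)$. Near $q$, no step has
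$$E(b,Z)\ge\ell(b)\quad\text{and}\quad E(b',Z')<\ell(b').$$

To the contrary, suppose there is a section $\omega$ of such steps. Enlarge $\Gamma$ to contain $\ell$ and to control the sets $\{E(b,\cdot)\ge\ell(b)\}$. Then
$$0\le E(b,Z)-\ell(b)=O(g+|\Delta\Gamma|),\qquad|\Delta\Gamma|=o(e+D_i),$$
whence $D_i=O(e+g)$. Apply (4.8) to a point $Y$ with $E(b',Y)\ge\ell(b')$. This gives $g=o(e)$, so $s_\omega=o(e)$ and $E(b,Z)=\ell+o(e)$. By (4.7), $D_l=o(e)$ for some $l$. Now (4.5) yields $E_\xi(Z_{\xi_l})=\ell+o(e)$, contradicting the choice of $\vartheta$.

A chain therefore stays eventually on one side of the level $\ell$. On the side of $Z_\eta$ we have $e=O(D_i)$. On the side of $Z_\xi$, (4.5) gives $e=O(D_j)$. Either bound implies (4.10).

*Finite length.* Fix $\xi=\xi_i$ and consider only steps satisfying (4.9). For every $\Gamma$ containing $\Gamma_1$, and $Y$ as in (4.8), we now have

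$$D=O(g+e_\Gamma),\qquad|\Delta\Gamma|\le2e_\Gamma+o(g),\qquad E(b',Z')-E(b',Y)\ge\tfrac14g^2-O(e_\Gamma^2). \tag{4.11}$$

Let $m(b,v)$ be the minimum of $|\nabla E(b,\cdot)|$ on the level $v$ in $B$, and select a minimizer $Y(b,v)$. Differentiating $E(b,Y)=v$ gives $1\le m|\partial_vY|$, apart from finitely many $v$. Thus
$$Q(b,v)=\int_0^v\sum_k|\partial_vY_k|$$
satisfies $\partial_vQ\ge1/m$. By piecewise monotonicity of the $Y_k$, the function $Q$ is tame and bounded. Extend it by constants beyond the range of $E(b,\cdot)$.

Write $v=E(b,Z)$, $v'=E(b',Z')$ and $e_k=e_{\Gamma_k}$. Enlarge $\Gamma_1$ to a $\Gamma_2$ controlling the graphs of $Q(b,E(b,\cdot))$. There is then a point $Y_1$, with value $u_1=E(b',Y_1)$, such that
$$|Y_1-Z|\le|\Delta\Gamma_2|,\qquad|Q(b',u_1)-Q(b,v)|\le|\Delta\Gamma_2|.$$
If $v'<u_1$, then (4.11) shows that $g$, $v$ and $v'$ are $O(e_2)$. By (4.1), a large constant multiple $\varrho$ of $e_2$ therefore satisfies

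$$v'<u_1\ \Longrightarrow\ |v|\le\varrho(b)\ \text{ and }\ |v'|\le\varrho(b'). \tag{4.12}$$

Let $[v]_b$ be the projection of $v$ on $[-\varrho(b),\varrho(b)]$, and put
$$G(b,v)=Q(b,v)-Q(b,[v]_b),\qquad H(b,v)=[v]_b/\varrho(b).$$
Enlarge $\Gamma_2$ to a $\Gamma_3$ that contains $Q(b,\pm\varrho(b))$ and controls the graphs of $H(b,E(b,\cdot))$. The latter property provides $Y_2$ and $u_2=E(b',Y_2)$ for $H$, as it provided $Y_1,u_1$ for $Q$. Finally put
$$\theta=\varrho/e_3,\qquad\Gamma_4=(\Gamma_3,\theta),\qquad\Psi=G+\theta H.$$
These functions are bounded, and $G,H$ are nondecreasing in $v$. Since $G$ is $Q$ minus its projection on $[Q(b,-\varrho),Q(b,\varrho)]$, we have

$$G(b',u_1)\ge G(b,v)-O(|\Delta\Gamma_4|),\qquad(\theta H)(b',u_2)\ge(\theta H)(b,v)-O(|\Delta\Gamma_4|). \tag{4.13}$$

With $u=\max(u_1,u_2)$, (4.11) gives $v'-u\ge g^2/4-O(e_3^2)$. We claim that, for constants $c,C>0$,

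$$\Psi(b',v')-\Psi(b,v)\ge cg-Ce_4. \tag{4.14}$$

Suppose first that $g$ exceeds a large fixed multiple of $e_3$. Then $v'-u\ge g^2/8$. On the segments from $Y_1,Y_2$ to $Z'$ we have $\nabla E(b',\cdot)=O(g)$, so $m(b',\cdot)=O(g)$ on $[u,v']$. The derivative of $\Psi(b',\cdot)$ is $1/e_3(b')$ inside $[-\varrho(b'),\varrho(b')]$ and at least $1/m$ outside. It is therefore at least a constant times $1/g$ on $[u,v']$, and (4.13) gives (4.14).

Otherwise $g=O(e_3)$. Replacing $u_2$ by $v'$ lowers $\theta H$ by at most $O(e_3)$. As for $G$, either $v'\ge u_1$, or $G(b,v)=G(b',v')=0$ by (4.12). Again (4.14) follows.

The components of $\Delta_\xi\Gamma_4$ have constant signs near $q$. Let $\gamma$ be the sum of the components of $\Gamma_4$ taken with those signs. By (4.4), $\Delta\gamma\ge e_4-o(g+e_4)$. Hence the bounded quantity $\Psi+2C\gamma$ increases at each step by at least a constant times $g+e_4$, and so by a constant times $D$. This proves (4.6).

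## 5. THE ITERATION NEAR A GRAPH

Write $T_t=\nabla\psi(t,\cdot)$ and $t^+=(t^{(1)}+1,\,e\,t^{(2)})$, where $e$ is now Euler's number. Tame functions of one variable are polynomially bounded, so $t_\nu$ is non-oscillating and its type is open. The assumptions on $\psi_\nu$, being tame conditions, hold for all $t$ near that type.

A *frame of dimension $j$* consists of orthonormal coordinates $x=(y,z)\in R^j\times R^{n-j}$ and a tame map $P(t,y)$, with the three properties below.

**(5.1)** The sequence $(t_\nu,y_\nu)$ is non-oscillating, with type $q$, and $d_U(t_\nu,y_\nu)>0$ eventually for every $U\in q$.

This makes $q$ open. We identify a tame function of $(t,y)$ with its sequence of values, and call it a *scale* if it is eventually positive. A sequence is *fine* if it is $o(d_U)$ for every $U\in q$.

**(5.2)** $D_yP$ is bounded near $q$, and $\rho_\nu=|z_\nu-P(t_\nu,y_\nu)|$ is fine.

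**(5.3)** The scales modulo $\asymp$ form a finite-dimensional vector space under products and real powers. Every scale satisfies $h_{\nu+1}\asymp h_\nu$. Every scale tending to 0 satisfies $\sup_{\mu\ge\nu}h_\mu=O(h_\nu)$.

There is a frame with $j=0$ and $P=0$. In that case $d_U=\infty$, and preparation shows that every scale is $\asymp\nu^ae^{b\nu}$ for some real $a,b$.

Given a frame, put $X(t,y)=(y,P(t,y))$. Let $S$ be the $y$-component of $T_tX$, and let $\delta$ be the distance from $T_tX$ to $X(t^+,S)$. Then $T_{t_\nu}X(t_\nu,y_\nu)=x_{\nu+1}+O(\rho_\nu)$. By (3.1) and (5.3), it follows that

$$(t^+,S)\to q,\qquad h(t^+,S)\sim h_{\nu+1}\ \text{ for every scale }h,\qquad|\rho_{\nu+1}-\delta_\nu|=O(\rho_\nu). \tag{5.4}$$

In particular, $h_{\nu+1}/h_\nu$ has a finite positive limit.

We magnify a tube of radius $R$ about the graph of $P$, in one of two settings.

*Setting A.* Here $R=r$ is a fine scale, $b=(t,y)$, and $\bar q=q$. Put $p(Z)=0$ and $\kappa(Z)=1$.

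*Setting B.* The scales are partitioned into nonempty sets $J$ and $I$. Each member of $J$ is $o$ of each member of $I$, and all finite $d_U$ belong to $I$. Now $R$ is a variable and $b=(t,y,\beta,R)$. Let $\bar q$ be generated by the sets

$$(t,y)\in U,\qquad l<\beta<h,\qquad a_1\beta^l<R<a_2\beta^{-l}, \tag{5.5}$$

where $U\in q$, $l>0$, $a_1\in J$, $a_2\in I$, and $h$ is a scale tending to $\infty$.

These conditions decide the position of $\beta$ relative to every tame function of $(t,y)$. By preparation, they then decide that of $R$ relative to every tame function of $(t,y,\beta)$. Thus $\bar q$ is an open type, and every positive tame function of $b$ is $\asymp a(t,y)\beta^lR^{l'}$.

We are given a weight $r=r_0r_1^\alpha$, where $r_0,r_1$ are scales and $\alpha$ is one of $\beta$, $-1/\beta$, $0$. For a constant $M>0$ put
$$p(Z)=M(|Z|-1)_+,\qquad\kappa=1+\frac{p}{1+p/M}.$$

In both settings, $\varphi=\frac12(\kappa|Z|^2-p)$ is 1-strongly convex, with gradient $\kappa Z$. In Setting B it equals $\frac12|Z|^2+\frac M2(|Z|-1)_+^2$.

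Displacements $O(R)$ of $y$ preserve convergence to $\bar q$. In Setting B, so do changes of $R$ by bounded factors. Hence (3.1) gives, for tame $h$,

$$R|\nabla_yh|=o(|h|),\qquad R|\partial_Rh|=O(|h|). \tag{5.6}$$

Derivatives in $R$ occur only in Setting B. For bounded $h$ both left sides tend to 0, as one sees by subtracting the limit of $h$.

Put $A=D_yX$ and $c=R\nabla_y\log r$. Then $A$ has a finite limit and $|A^TAu|\ge|u|$. Also $c\to0$; in Setting B this uses $\beta R=o(d_U)$.

Let $B=\{|Z|\le2\}$, and let primes denote values at $b'$. A *step* is a quadruple $(b,Z,b',Z')$ with $Z,Z'\in B$, $t'=t^+$, $\beta'=\beta$, and

$$T_t(X+RZ)=X'+R'Z',\qquad R'=\tilde R\,\kappa(Z'),\qquad\tilde R=R\,r'/r, \tag{5.7}$$

$$A^TZ+\tfrac12|Z|^2c=0,\qquad A'^TZ'+\tfrac12|Z'|^2c'=0. \tag{5.8}$$

We also require $r'/r$, and in Setting B also $r_0'/r_0$ and $r_1'/r_1$, to lie in a fixed compact subset of $]0,\infty[$. Only restricted logarithms and exponentials are then involved, so the set of steps is tame.

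**(5.9)** *These steps satisfy the assumptions of section 4 for $\bar q$, with $\Gamma_0=(1/t^{(1)},A,c)$ and*
$$E_\xi(Z)=\frac{F_\xi(Z)-F_\xi(Z_\xi)}{R\tilde R_\xi},\qquad F_\xi(Z)=\psi(t,X+RZ)-R\langle X'_\xi,Z\rangle-R\tilde R_\xi\,\varphi(Z).$$
*Moreover, $|b'_\omega-b'_\xi|=O(R\,D(\xi,\omega))$.*

We have $R'\asymp R$ and $y'=S+O(R)$. Thus (4.1) follows from (5.3)–(5.5) and the form of the positive tame functions. The component $1/t^{(1)}$ gives the lower bound on $|\Delta\Gamma_0|$. Next,

$$\nabla E_\xi(Z)=\frac{T_t(X+RZ)-X'_\xi}{\tilde R_\xi}-\kappa(Z)Z. \tag{5.10}$$

This is uniformly Lipschitz, and it is $O(g_\xi)$ at $Z_\xi$.

To prove (4.2), we may assume that $\xi$ and $\omega$ are sections. Let $\partial$ be the derivative in the direction
$$\partial y=v,\qquad\partial R=c\cdot v+\lambda,$$
where $v,\lambda$ are constant, and $\lambda=0$ in Setting A. Applying (5.6) to $y'_\xi-S$ shows that $w=\partial y'_\xi$ is bounded. With $\bar c=c'_\xi/\kappa(Z'_\xi)$ and $\tilde R=\tilde R_\xi$, we have
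$$\partial(R\tilde R)=\tilde R\,(c\cdot v+2\lambda)+R\,\bar c\cdot w.$$
Differentiate $F_\xi$ with $Z$ held fixed, and evaluate at a $Z$ satisfying the first equation of (5.8). Using (5.10), we get
$$\partial F_\xi(Z)=\langle X'_\xi,Av\rangle+\tilde R\langle\nabla E_\xi(Z),Av+Z\,\partial R\rangle+\tfrac12p(Z)\,\partial(R\tilde R)-R\,w\cdot\big(A'^T_\xi Z+\tfrac12\kappa(Z)|Z|^2\bar c\big).$$
The first term does not depend on $Z$. By (5.8), the last parenthesis equals
$$(A'_\xi-A)^TZ+\tfrac12|Z|^2(c'_\xi-c)+\tfrac12|Z|^2\big(\kappa(Z)-\kappa(Z'_\xi)\big)\bar c,$$
which is $O(s_\xi)+o(|p(Z)-p(Z_\xi)|)$.

Put $E=E_\xi(Z_\omega)$, $N=\nabla E_\xi(Z_\omega)$ and $\pi=p(Z_\omega)-p(Z_\xi)$. Differentiating the identity $R\tilde RE=F_\xi(Z_\omega)-F_\xi(Z_\xi)$ now yields
$$\langle N,Av+\lambda Z_\omega\rangle+\lambda\pi=\frac{\partial(R\tilde RE)}{\tilde R}-R\langle N,\partial Z_\omega\rangle+O(s_\xi)+o(|N|+|\pi|).$$
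Apply (5.6), first with $(v,\lambda)=(0,1)$ and then with $\lambda=0$. The first choice is not needed in Setting A, where $\pi=0$. We obtain

$$\pi=O(|E|+|N|+s_\xi),\qquad A^TN=O(s_\xi)+o(|E|+|N|). \tag{5.11}$$

Let $u=(y'_\omega-y'_\xi)/\tilde R_\xi$, which is bounded. Between $y'_\xi$ and $y'_\omega$ we have $D_yX=A+o(1)$ and $R\nabla_y\log r=o(1)$. Therefore $\tilde R_\omega/\tilde R_\xi=1+o(|u|)$, and (5.10) gives

$$\nabla E_\xi-\nabla E_\omega=Au+o(|u|)\quad\text{uniformly on }B. \tag{5.12}$$

In particular $N=Au+o(|u|)+O(g_\omega)$. Multiplying by $A^T$ and using (5.11), we find
$$|u|+|N|=O(s_\xi+g_\omega)+o(|E|).$$
This proves (4.2). It also gives $u=O(D)$ and $\pi=O(D)$, hence $R'_\omega/R'_\xi=1+O(D)$. The bound on $|b'_\omega-b'_\xi|$ follows, and then (4.4) follows from (5.6).

Integrating (5.12) from $Z_\omega$ to $Z_\eta$ gives (4.5), because $A^TZ=o(1)$ by (5.8).

Finally, convexity of $\psi$ and (5.7) give, for the step $\omega$,
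$$E_\omega(Z')\ge\langle\nabla\varphi(Z'),Z'-Z\rangle-\varphi(Z')+\varphi(Z)\ge\tfrac12g^2.$$
By (5.8), $A^T(Z'-Z)=O(|\Delta\Gamma_0|)+o(g)$. Integrating (5.12) from $Z$ to $Z'$ gives (4.3), and (5.9) is proved.

To obtain steps from the actual iterates, let $r$ be a scale, and let $\hat y_\nu$ minimize
$$|x_\nu-X(t_\nu,y)|^2/r(t_\nu,y)\quad\text{over}\quad|y-y_\nu|\le3\rho_\nu.$$
On this ball $r$ varies by a factor $1+o(1)$. So for large $\nu$ the minimizer is interior, unless $\rho_\nu=0$. In either case $w_\nu=x_\nu-X(t_\nu,\hat y_\nu)$ satisfies

$$A^Tw_\nu+\tfrac12|w_\nu|^2\nabla_y\log r=0\ \text{ at }(t_\nu,\hat y_\nu),\qquad\rho_\nu/C\le|w_\nu|\le2\rho_\nu, \tag{5.13}$$

with $C$ independent of $r$. Thus $Z=w_\nu/R$ satisfies (5.8). Scales have asymptotically equal values at $y_\nu$ and $\hat y_\nu$. Since $D_yP$ has a limit along $q$, convergence of $w_\nu/R_\nu$ implies convergence of $(z_\nu-P(t_\nu,y_\nu))/R_\nu$, for any positive sequence $R_\nu$.

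## 6. NON-OSCILLATION OF THE ITERATES

Take a frame of largest dimension $j$. Let $I$ be the set of scales $r$ for which some tame $P_r$ satisfies
$$z_\nu-P_r(t_\nu,y_\nu)=O(r_\nu),$$
and let $J$ contain the other scales. The iterates grow at most exponentially, so $I$ is nonempty. If $r\in I$ is fine, then $P_r-P$ is fine, and by (3.1) its $y$-derivative tends to 0. Such a $P_r$ may replace $P$ in the frame.

**(6.1)** *The map $P$ can be chosen so that $\rho=O(r)$ for all $r\in I$.*

Suppose not. Since $\rho=o(r)$ for every scale $r$ that is not fine, $I$ contains fine scales. Also $I$ has no least element modulo $\asymp$.

Call a tame family $W_t\subset R^n$ *adherent* if $\operatorname{dist}(x_\nu,W_{t_\nu})=O(r_\nu)$ for all $r\in I$. The distance is then $o(r_\nu)$ for all $r\in I$. If $W$ is not adherent, then

$$\operatorname{dist}(x_\nu,W_{t_\nu})/r_\nu\to\infty\quad\text{for some }r\in I. \tag{6.2}$$

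Indeed, this ratio differs by $O(1)$ from the tame function $\operatorname{dist}((y,P_r),W_t)/r$, which has a limit. Consequently, if a finite union is adherent, so is one of its parts.

The whole space is adherent. Choose an adherent family of least dimension $j^*$. By decomposition we may assume that, in permuted coordinates $(y^*,z^*)$, it is the graph of a $C^1$ map $P^*(t,\cdot)$ with bounded derivative over an open set $V_t\subset R^{j^*}$.

We first show that $j^*>j$. Otherwise, over some $U\in q$, the family $W$ is a finite union of graphs $z=P_i(t,y)$. The rest of $W$ is at distance at least $d_U$, so one of these graphs is adherent. For fine $r\in I$, it follows that $P_i-P_r=O(r_\nu)$ at some point $y_\nu+O(r_\nu)$. By (3.1) the same holds at $y_\nu$. Thus $P_i$ satisfies (6.1), a contradiction.

Now let $U$ be any tame set of pairs $(t,y^*)$. The part of $\operatorname{cl}W_t$ lying over the boundaries of $V_t$ and $U_t$ has dimension less than $j^*$, so it satisfies (6.2). Lift segments to the graph, starting from a point of $\operatorname{cl}W_{t_\nu}$ nearest to $x_\nu$. Since the slope is bounded, there is an $r\in I$ such that, for large $\nu$, the ball of radius $r_\nu$ about $y^*_\nu$ lies in $V_{t_\nu}$ and misses the boundary of $U_{t_\nu}$.

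Take $\tilde r\in I$ with $\tilde r=o(r)$. The ball contains the $y^*$-component of $(y_\nu,P_{\tilde r}(t_\nu,y_\nu))$, whose membership in $U_{t_\nu}$ is eventually constant. This proves (5.1) for $y^*$, and shows that each new $d_U$ dominates a member of $I$. Adherence then gives (5.2). By (3.1) and the same approximation, every new scale is asymptotic to an old one, which gives (5.3). We have built a frame of dimension $j^*>j$. This contradiction proves (6.1).

**(6.3)** *The map $P$ can be chosen so that $\rho=o(r)$ for all $r\in I$.*

This follows from (6.1) unless $I$ has a least element $r$ modulo $\asymp$ and $r$ is fine. In that case, multiply $r$ by a large constant and use Setting A. By (5.13), the points $b_\nu=(t_\nu,\hat y_\nu)$ and $Z_\nu=w_\nu/r(b_\nu)$ eventually form a chain, and $b_\nu\to q$. By (4.6), $Z_\nu$ converges. Hence $(z_\nu-P)/r$ has a limit $\zeta$, and $P+r\zeta$ satisfies (6.3).

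**(6.4)** *The set $J$ is empty.*

Suppose not. By definition, $\rho/a$ is unbounded for every $a\in J$. The main point is to show that it tends to $\infty$. We do so by enclosing the iterates in a tube that widens when they press on its boundary.

A finite-dimensional totally ordered real vector space is ordered lexicographically. Examining the coordinates of the lower set $J$ in turn, we find scales $r_0$ and $r_1\to\infty$, and a choice $\alpha=\beta$, $-1/\beta$ or $0$, with this property: the weights $r=r_0r_1^\alpha$ belong to $J$, and each member of $J$ is $O(r)$ for all large $\beta$. The three choices correspond to an infinite supremum, a finite unattained supremum, and a largest element.

If $\alpha=\beta$, the ratio of successive values of $r_1$ tends to 1. Otherwise $r$ would exceed a member of $I$ for large $\beta$. In every case, then, the limit of $r_{\nu+1}/r_\nu$ lies in a compact subset of $]0,\infty[$ independent of $\beta\ge1$. We use a larger interval for the ratios in Setting B. Also, by (5.3), (5.4) and (6.3), $\delta$ is eventually zero or belongs to $J$.

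Fix $\beta$ large, so that $\delta=O(r)$, and write $\hat r_\nu=r(t_\nu,\hat y_\nu)$. Start at a large index, with $\Lambda=R/\hat r$ so large that $|w|\le R$ at that index and $\delta_\nu\le\Lambda\hat r_\nu$ from then on. Put $Z=w/R$ there, and define recursively
$$\tilde R_\nu=R_\nu\frac{\hat r_{\nu+1}}{\hat r_\nu},\qquad\kappa(Z_{\nu+1})Z_{\nu+1}=\frac{w_{\nu+1}}{\tilde R_\nu},\qquad R_{\nu+1}=\tilde R_\nu\,\kappa(Z_{\nu+1}).$$
Then $w_\nu=R_\nu Z_\nu$, and $\Lambda_\nu=R_\nu/\hat r_\nu$ is nondecreasing.

If $|Z_\nu|\le2$, then (5.4) and (5.13) bound $|w_{\nu+1}|/\tilde R_\nu$ by a constant independent of $\beta$ and $M$. Taking $M$ to be that constant gives $|Z_{\nu+1}|\le2$. We thus have a chain over $b_\nu=(t_\nu,\hat y_\nu,\beta,R_\nu)$, in a set of steps that does not depend on the value given to $\beta$.

Since $\rho/r$ is unbounded, $\Lambda_\nu\to\infty$. It increases only at indices $\mu$ with $|Z_\mu|>1$, and there $R_\mu\le2\rho_\mu$. Let $\mu$ be the last such index not exceeding $\nu$. For $a\in I$, property (5.3), applied to $r/a$, gives
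$$R_\nu/a_\nu=\Lambda_\mu\hat r_\nu/a_\nu=O(R_\mu/a_\mu)\longrightarrow0.$$

The set $U$ supplied by (4.6) contains a set (5.5). We may assume that the last estimate of (5.9) holds on it. For every sufficiently large $\beta$, the two limits just obtained put a tail of the chain over $U$. Hence $\sum D_\nu<\infty$ for a suitable section $\xi$, and $Z_\nu$ converges. Its limit has norm at least 1, so $\rho_\nu\asymp R_\nu$ and $\rho/r\to\infty$. As $\beta$ can be arbitrarily large,

$$\rho/a\to\infty\quad(a\in J),\qquad\rho/a\to0\quad(a\in I). \tag{6.5}$$

Fix one such $\beta$. The vector $(z_\nu-P)/R_\nu$ has a nonzero limit. Rotate $z$ so that this limit points along the first axis. Then $z^1-P^1\sim\rho$, and the other components of $z-P$ are $o(\rho)$. Put $y^*=(y,z^1)$, and let $P^*$ consist of the other components of $P$.

By (6.5), $z^1-P^1$ has an eventually constant position relative to every tame function of $(t,y)$. So $(t_\nu,y^*_\nu)$ is non-oscillating, by cell decomposition. Every member of its type contains a set
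$$(t,y)\in U,\qquad a_1<z^1-P^1<a_2,$$
with $U\in q$, $a_1\in J$, $a_2\in I$. By (3.1), it therefore eventually contains the ball about $y_\nu^*$ whose radius is a small constant times $\rho_\nu$. This gives (5.1) and (5.2).

By preparation, every new scale is $\asymp h(b_\nu)$, where $h(b)=a(t,y)R^l$ and $a$ is an old scale. The first two assertions of (5.3) follow. For the third, (5.9) and (3.1) give
$$\log h(b_{\nu+1})-\log h(b_\nu)=\big[\log h(b'_\xi(b_\nu))-\log h(b_\nu)\big]+O(D_\nu).$$
The sequence $b_\nu$ is non-oscillating, again by (6.5), so the bracket has eventually constant sign. Thus $\log h(b_\nu)$ is the sum of an eventually monotone sequence and a convergent one. The third assertion follows.

We have a frame of dimension $j+1$. This contradiction proves (6.4).

Now $\rho=o(r)$ for every scale $r$, including $e^{-N\nu}$. Part (a) of the theorem follows, with $\tilde x_\nu=X(t_\nu,y_\nu)$.

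In case (b), the maps $T_t^{-1}$ are tame and uniformly Lipschitz. Let $h_{\nu+1}$ be the value of $|z-P(t_\nu,y)|$ at the point $T_{t_\nu}^{-1}\tilde x_{\nu+1}$. It is a tame function of $(t_{\nu+1},y_{\nu+1})$, and
$$|h_{\nu+1}-\rho_\nu|\le C\rho_{\nu+1}.$$
So $h$ is $o$ of every scale, and must vanish eventually. Then $\rho_\nu\le C\rho_{\nu+1}$ for large $\nu$. This is compatible with (a) only if $\rho_\nu=0$ eventually, which proves (b).

## 7. GRADIENT, PENALIZATION AND BARRIER METHODS

The hypotheses of (b) are needed only for large $\nu$, and only on a ball slightly larger than a ball $|x-\bar x|\le\varepsilon$ containing the iterates. To see this, let $\ell_\nu$ be the tangent affine function of $\psi_\nu$ at $\bar x$. Let $\chi$ be a semialgebraic $C^2$ cutoff, supported in the larger ball and equal to 1 near the smaller one. For large $C$, the functions
$$\ell_\nu+\chi\,(\psi_\nu-\ell_\nu)+C(|x-\bar x|-\varepsilon)_+^2$$
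satisfy (b) globally and generate the same iterates. We obtain:

**(7.1)** *Let $f$ be analytic near $\bar x$, and suppose that $x_{\nu+1}=x_\nu-\lambda\nabla f(x_\nu)$ converges to $\bar x$. If every eigenvalue of $\lambda\nabla^2f(\bar x)$ is less than 1, the sequence is non-oscillating. Unless it is eventually constant, the directions of $x_\nu-\bar x$ and of $\nabla f(x_\nu)$ converge, as does $|x_{\nu+1}-\bar x|/|x_\nu-\bar x|$.*

The critical point may be degenerate and non-isolated. The bound 1 cannot be raised: for $f(x)=x^2/2$ and $1<\lambda<2$, the iterates converge with alternating signs.

Consider next the problem

$$\text{minimize }g_0(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i\le m),\qquad g_i(x)=0\ \ (m<i\le\bar m), \tag{7.2}$$

with analytic, possibly nonconvex, data. Let $v(x)$ have components $\max(0,g_i(x))$ for the inequalities and $g_i(x)$ for the equations. Take one gradient step for each value of the penalty parameter:
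$$f_\nu=g_0+\tfrac12\nu^a|v|^2,\qquad x_{\nu+1}=x_\nu-\lambda\nu^{-b}\nabla f_\nu(x_\nu),\qquad u_\nu=\nu^av(x_\nu),$$
where $\lambda>0$ and $0<a<b\le1$.

**(7.3)** *If $x_\nu$ is bounded, it converges to a point $\bar x$. The set of violated constraints is eventually constant, and each component of $u_\nu$ is eventually monotone. Either $(x_\nu,u_\nu)$ converges to a Karush–Kuhn–Tucker pair, or $|u_\nu|\to\infty$ and $u_\nu/|u_\nu|$ converges to a vector $\bar u$ with $\sum\bar u_i\nabla g_i(\bar x)=0$.*

On any ball, the Lipschitz constant of $\lambda\nu^{-b}\nabla f_\nu$ tends to 0, so (b) and (2.2) apply. Finite length gives $\sum\nu^{-b}|\nabla f_\nu(x_\nu)|<\infty$. Since $|\nabla f_\nu(x_\nu)|$ has a limit, that limit is 0. The alternative follows by passing to the limit in $\nabla f_\nu=\nabla g_0+\sum u_{\nu,i}\nabla g_i$.

If $\bar x$ is feasible and satisfies the Mangasarian–Fromovitz condition, the second case is excluded. The whole multiplier sequence then converges, even when the multiplier is not unique.

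For a barrier method, suppose that (7.2) has only inequalities, that its data are tame, convex and $C^1$, and that its feasible set is bounded and has a strictly feasible point. Let $f_\nu=g_0-\nu^{-a}\sum1/g_i$ on the strictly feasible set and $+\infty$ elsewhere, with $a>0$. For $\lambda>0$ and $0<\tau<1$, put
$$p_\nu=\operatorname{argmin}\Big\{f_\nu+\frac1{2\lambda}|\cdot-x_\nu|^2\Big\},\qquad x_{\nu+1}=(1-\tau)x_\nu+\tau p_\nu.$$

**(7.4)** *The points $p_\nu$ converge to a solution, and the estimates $u_{\nu,i}=\nu^{-a}g_i(p_\nu)^{-2}$ converge to a Lagrange multiplier.*

A convex proximal map is the nonexpansive gradient of a convex function, and relaxation adds strong convexity with modulus $1-\tau$. The iterates are bounded, so by (2.2) they converge and $p_\nu-x_\nu\to0$. Thus $\nabla g_0(p_\nu)+\sum u_{\nu,i}\nabla g_i(p_\nu)\to0$. The estimates for constraints inactive at the limit tend to 0, and strict feasibility bounds the others. By (2.2) they converge.

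## 8. METHOD OF MULTIPLIERS

Consider the minimization of a tame, closed, proper convex function $g_0$ subject to $Kx=d$, and suppose that the Lagrangian has a saddle point. For $\sigma>0$ and $0<\tau<1$, let
$$f_\nu(x)=g_0(x)+\langle u_\nu,Kx-d\rangle+\tfrac\sigma2|Kx-d|^2,$$
$$x_\nu\in\operatorname{argmin}f_\nu,\qquad u_{\nu+1}=u_\nu+\tau\sigma(Kx_\nu-d).$$
Assume that the minima are attained and that $x_\nu$ is chosen as a tame function of $u_\nu$, for instance the minimizer of least norm.

**(8.1)** *The sequence $(t_\nu,x_\nu,u_\nu)$ is non-oscillating, and $u_\nu$ converges to a Lagrange multiplier. Either $|x_\nu|\to\infty$, or the whole sequence $x_\nu$ converges to a solution.*

By [16], $u_\nu+\sigma(Kx_\nu-d)$ is the proximal point of $u_\nu$, with parameter $\sigma$, for the negative of the dual function. The multiplier iteration is therefore a relaxed proximal iteration for a tame convex function, and (b) applies. It is nonexpansive and has a fixed point, so $u_\nu$ is bounded. By (2.2) it converges, necessarily to a fixed point, and $Kx_\nu-d\to0$.

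The coordinates of $x_\nu$ are eventually monotone, again by (2.2). Since $f_\nu(x_\nu)$ does not exceed the optimal value, lower semicontinuity shows that a finite limit of $x_\nu$ is a solution.

By (2.1), every bivariate function that depends tamely on $(t_\nu,x_\nu,u_\nu)$ e/h-converges along this method, including any tame recentering and rescaling of the augmented Lagrangians. For these problems, the existence of the variational limits on which the approach of [1] depends is a consequence of the iteration itself.
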